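# Dynamic Approximation by Monotone Functions of Linear Functionals

Claude

*Autonomous unpublished manuscript*

We extend Mycielski's estimate of the total error of sequential prediction to real data lying within a known distance $\varepsilon$ of $g(\langle u,a^*\rangle)$. Here the inputs $u$ are unit vectors of a real Hilbert space, and both the vector $a^*$ and the nondecreasing 1-Lipschitz function $g$ are unknown. For $0<\kappa\le1$, an explicit algorithm keeps the sum of the squares of the amounts by which the errors exceed $\varepsilon$ below $(1+\kappa)\|a^*\|^2+C_\kappa R^2$, where $R$ bounds the values of $|g|$ which occur. The estimate depends neither on the dimension nor on the number of steps, and it fails for $\kappa=0$. Without monotonicity the optimal order of this sum over $T$ steps, in infinite dimension and for bounded $\|a^*\|$ and $|g(0)|$, is $\log T$.

## 1. Introduction

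A learner is shown unit vectors $u_0,u_1,\ldots$ of a Hilbert space. After seeing $u_t$ the learner predicts a number $p_t$, is told the true value $y_t$, and commits the error $e_t=y_t-p_t$. In the notation of Mycielski [15], $u_t=\varphi_t/\|\varphi_t\|$, $y_t=f(x_t,t)/\|\varphi_t\|$, and $e_t$ is the relative error. The main theorem of [15], Theorem 4.1 there, says that if

$$|y_t-\langle u_t,a^*\rangle|\le\varepsilon\quad\text{for all }t,\tag{1}$$

then a simple algorithm, with parameters $\alpha=2\varepsilon$ and $a_0=0$, secures

$$\sum_{|e_t|>2\varepsilon}|e_t|(|e_t|-2\varepsilon)\le\|a^*\|^2.\tag{2}$$

(Other values of $a_0$ are handled by subtracting $\langle u_t,a_0\rangle$ from $y_t$.)

The best conclusion under (1) is known. The relaxation method [1], in its passive-aggressive form [5], bounds the larger sum $\sum(|e_t|-\varepsilon)_+^2$ by $\|a^*\|^2$, and this is optimal. The present paper weakens the hypothesis. We replace (1) by

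$$|y_t-g(\langle u_t,a^*\rangle)|\le\varepsilon\quad\text{for all }t,\tag{3}$$

where the *link* $g$ is nondecreasing, 1-Lipschitz and unknown to the learner. Such data may be far from every linear functional. For real scalars, known $\varepsilon$ and any $0<\kappa\le 1$, our Theorem 4.1 gives

$$\sum_t(|e_t|-\varepsilon)_+^2\le(1+\kappa)\|a^*\|^2+C_\kappa R^2,\qquad R=\sup_t(|y_t|-\varepsilon)_+ .\tag{4}$$

If $g(0)=0$ then $R\le\|a^*\|$, so (2) holds under (3) up to an absolute constant factor. Theorem 4.2 shows that $1+\kappa$ cannot be replaced by $1$.

When the monotone link is *known*, estimates independent of the number of steps are classical [11, 13]. See [8] for recent work on the link $s_+$ and on networks built from it. For an *unknown* link, the Isotron of Kalai and Sastry [13] and its refinement [12] work on a sample given in advance. Rakhlin, Sridharan and Tewari [16] took up the question of a sequential version. They proved, nonconstructively, a regret bound of order $\sqrt T\log^{3/2}T$ for $T$ steps, which does not require (3). Under (3), the covering estimates of [4, 16] and multiscale methods such as [7] lead to powers of $\log T$. The optimal total loss for a general class is characterized up to a constant by a combinatorial dimension in [2], but that leaves the dimension to be evaluated. We know of no earlier bound under (3) which is independent of both $T$ and the dimension of the space, even for $\varepsilon=0$.

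Section 5 shows why counting the errors of each size separately cannot give (4). The count which holds for linear functionals holds, up to a constant, for all Lipschitz links. Yet for the link $|s|$ the sum of squares must grow like $\log T$.

## 2. Notation

$H$ is a real Hilbert space. (The complex case of [15] is not treated, since we use the order of $\mathbb R$.)

The *data* are a finite or infinite sequence of pairs $(u_t,y_t)$, $t=0,1,\ldots$, with $u_t\in H$, $\|u_t\|=1$ and $y_t\in\mathbb R$.

A number $\varepsilon\ge0$ is given. An *algorithm* is a deterministic rule which computes $p_t$ from $u_0,\ldots,u_t$ and $y_0,\ldots,y_{t-1}$. In the language of [15] it guesses the vector $a_t=p_tu_t$ after seeing $x_t$.

We write $s_+=\max(s,0)$ and

$$\delta_t=(|y_t-p_t|-\varepsilon)_+,\qquad R=\sup_t(|y_t|-\varepsilon)_+ .$$

A *link* is a function $g:\mathbb R\to\mathbb R$ with $|g(s)-g(s')|\le|s-s'|$. Any other Lipschitz constant can be absorbed into $a^*$.

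The data *fit* $(g,a^*)$ if (3) holds. In this case

$$R\le\sup_t|g(\langle u_t,a^*\rangle)|\le|g(0)|+\|a^*\|.$$

The signs $\sigma\in\{+,-\}$ are identified with $\pm1$. A *power of 2* is a number $2^i$ with $i\in\mathbb Z$.

## 3. How to Learn a Level Without Its Threshold

The question whether $g(\langle u,a^*\rangle)$ lies above or below a given level is a linear classification problem. All levels share the vector $a^*$, but each has its own unknown threshold. We eliminate the thresholds by comparing inputs found above a level with inputs found below it.

Fix an integer $n\ge48$. A *cell* consists of a power of 2, called its *mesh* $h$, and three points $z_-<z_0<z_+$ of $h\mathbb Z$ with $z_+-z_-\le nh$. For each cell put

$$c_+=z_+-z_0,\qquad c_-=z_0-z_-,\qquad w=c_++c_-,\qquad q=c_+c_-/w .$$

Thus $c_\pm\ge w/n$. A pair $(u,y)$ is *on side* $+$ of the cell if $y-\varepsilon\ge z_+$, and *on side* $-$ if $y+\varepsilon\le z_-$.

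The learner stores one vector $b$, initially $0$. For each cell it stores two vectors $m_+$ and $m_-$, initially undefined. When both are defined the cell is *complete*. It then has a weight $\rho>0$, and we put

$$v=\frac{c_+m_++c_-m_-}{w},\qquad s=\min\Big(1,\frac{\rho}{n^2q}\Big).$$

To *adjust* a cell with sign $\sigma$ and unit vector $u$ means the following.

**(A)** If $m_\sigma$ is undefined, set $m_\sigma=u$. If this completes the cell, give it an initial weight $\rho=\rho^0>0$, to be specified in Section 4. If the cell is already complete, replace $\rho$, $m_\sigma$ and $b$ by

$$\rho'=\rho+sq,\qquad m_\sigma'=m_\sigma+\frac{sc_\sigma}{\rho'}(u-m_\sigma),\qquad b'=b+\sigma sc_\sigma(u-v).$$

Nothing else changes. No adjustment is defined in the remaining case.

Progress is measured by

$$D=\sum w\rho\,(2-\|v\|^2)-\|b\|^2,$$

where the sum is over the finitely many complete cells. Given $u$, we call the sign $\sigma$ *open* for a cell in two cases. The first is that $m_\sigma$ is undefined. The second is that the cell is complete and its adjustment with $\sigma$ and $u$ would increase $D$ by at least $(1-4/n)sc_\sigma^2$.

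**3.1. Lemma on (A).** *After any finite sequence of adjustments the following hold.*

(i) *For every unit vector $u$, every cell has an open sign. An adjustment with an open sign does not decrease $D$.*

(ii) *Suppose that the data fit $(g,a^*)$, where $g$ is a nondecreasing link. Suppose also that each adjustment with sign $\sigma$ used the input of a data pair on side $\sigma$ of the adjusted cell. Then*

$$D\le\|a^*\|^2+4\|a^*\|\sum\rho^0,$$

*where the sum is over the complete cells.*

*Proof.* Consider an adjustment of a complete cell and put $\beta=sc_\sigma/\rho'$. By the definition of $s$,

$$0<\beta\le\frac{c_\sigma}{n^2q}=\frac{w}{n^2c_{-\sigma}}\le\frac1n .\tag{5}$$

Hence $m_\sigma$ is always a convex combination of the inputs with which the cell was adjusted with sign $\sigma$. In particular $\|m_\pm\|\le1$ and $\|v\|\le1$.

(i) An incomplete cell has an open sign by definition. Its adjustment leaves $D$ unchanged or adds a positive term.

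Let the cell be complete, and let $G_\sigma$ be the increase of $D$ under the adjustment with sign $\sigma$. We have $v'=v+(c_\sigma\beta/w)(u-m_\sigma)$. Therefore

$$w\rho'\|v'\|^2-w\rho\|v\|^2=sc_+c_-\|v\|^2+2sc_\sigma^2\langle v,u-m_\sigma\rangle+\frac{sc_\sigma^3\beta}{w}\|u-m_\sigma\|^2 .$$

By (5) the last term is at most $4sc_\sigma^2/n$. Also $2w(\rho'-\rho)=2sc_+c_-$ and, since $s\le1$,

$$\|b'\|^2-\|b\|^2\le2\sigma sc_\sigma\langle b,u-v\rangle+sc_\sigma^2\|u-v\|^2 .$$

Hence

$$\frac{G_\sigma}{sc_\sigma}\ge c_{-\sigma}(2-\|v\|^2)-2c_\sigma\langle v,u-m_\sigma\rangle-c_\sigma\|u-v\|^2-\frac{4c_\sigma}{n}-2\sigma\langle b,u-v\rangle .$$

Add these inequalities for the two signs. The terms containing $b$ cancel, and $c_+m_++c_-m_-=wv$. We get

$$\begin{aligned}\frac{G_+}{sc_+}+\frac{G_-}{sc_-}&\ge w\Big(2-\|v\|^2-2\langle v,u-v\rangle-\|u-v\|^2-\frac4n\Big)\\&=w\Big(2-\|u\|^2-\frac4n\Big)=\Big(1-\frac4n\Big)(c_++c_-).\end{aligned}$$

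Thus $G_\sigma\ge(1-4/n)sc_\sigma^2$ for at least one $\sigma$, and (i) follows.

(ii) Let the data pairs $(u,y)$ and $(\tilde u,\tilde y)$ be on sides $+$ and $-$ of a cell respectively. By (3),

$$g(\langle u,a^*\rangle)-g(\langle\tilde u,a^*\rangle)\ge w>0 .$$

As $g$ is nondecreasing and 1-Lipschitz, $\langle u-\tilde u,a^*\rangle\ge w$. Taking convex combinations, we get for every complete cell

$$\langle m_+-m_-,a^*\rangle\ge w.\tag{6}$$

The definition of $v$ gives $q(m_+-m_-)=\sigma c_\sigma(m_\sigma-v)$ for both signs. So an adjustment of a complete cell changes its vector $\rho(m_+-m_-)$ by

$$sq(m_+-m_-)+\sigma sc_\sigma(u-m_\sigma)=\sigma sc_\sigma(u-v)=b'-b .$$

It follows that $\sum\rho(m_+-m_-)=b+E$, where $E$ is the sum of the values of these vectors at the moments of completion. Thus $\|E\|\le2\sum\rho^0$. By (6),

$$D\le2\sum w\rho-\|b\|^2\le2\langle b+E,a^*\rangle-\|b\|^2\le\|a^*\|^2+2\|E\|\,\|a^*\| .\qquad∎$$

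**3.2. Comments.** 1. Several ingredients are borrowed. One vector shared by many thresholds appears in the ranking perceptron [6]. Moving a point of a convex hull toward a new input goes back to nearest point methods such as [10]. Bounding the loss by the increase of a dual objective is the method of [17].

2. The term $-w\rho\|v\|^2$ in $D$ turns $\|u-v\|^2$, which may be close to 4, into $\|u\|^2=1$. This is the source of the leading constant in (4).

## 4. How to Learn With an Unknown Monotone Link

Given $0<\kappa\le1$, put

$$n=\lceil48/\kappa\rceil,\qquad\theta=(1-6/n)^{-1}\le8/7 .$$

Let $r_t=0$ if $|y_i|\le\varepsilon$ for all $i<t$. Otherwise let $r_t$ be the least power of 2 which is at least $\max_{i<t}(|y_i|-\varepsilon)$. Put $\tau_t=r_t/(t+1)$.

A cell is *active* at time $t$ if its three points lie in $[-r_t,r_t]$ and its mesh is at least $\tau_t/n$. There are finitely many active cells. Openness at time $t$ refers to the input $u_t$. For $|z|\le r_t$ define

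$$\begin{aligned}A_+(z)&=\max\big(\{\tau_t\}\cup\{c_+:\text{ the cell is active, }+\text{ is open, }z_+\le z\}\big),\\A_-(z)&=\max\big(\{\tau_t\}\cup\{c_-:\text{ the cell is active, }-\text{ is open, }z_-\ge z\}\big).\end{aligned}$$

**(M₁)** Predict

$$p_t=\min\Big(r_t,\ \inf_{|z|\le r_t}\big(z+\theta A_-(z)\big)\Big).$$

If $|y_t|-\varepsilon>r_t$ or $\delta_t\le\theta\tau_t$, make no adjustment. Otherwise let $\sigma$ be the sign of $y_t-p_t$. Take one cell at which the maximum defining $A_\sigma(y_t-\sigma\varepsilon)$ is attained, breaking ties by a fixed rule, and adjust it with $\sigma$ and $u_t$. A cell of mesh $h$ completed at time $t$ receives the weight

$$\rho^0=h^2/(n^3r_t).$$

The algorithm uses only $\varepsilon$ and $\kappa$. The proof below shows that the required cell exists.

**4.1. Theorem on (M₁).** *Let $H$ be a real Hilbert space, $\varepsilon\ge0$ and $0<\kappa\le1$. If the data fit $(g,a^*)$, where $a^*\in H$ and $g$ is nondecreasing and 1-Lipschitz, then*

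$$\sum_t\delta_t^2\le(1+\kappa)\|a^*\|^2+C_\kappa R^2,\qquad C_\kappa=22\lceil48/\kappa\rceil^7 .$$

*Proof.* If $R=0$ then $r_t=p_t=\delta_t=0$ for all $t$. So let $R>0$. Then $\bar r=\max_tr_t$ is a power of 2 and $\bar r<2R$.

First we show that at every time $t$

$$z'-z\le\theta\big(A_-(z)+A_+(z')\big)\qquad\text{for all }z,z'\in[-r_t,r_t].\tag{7}$$

This is clear if $z'-z\le\tau_t$. Otherwise let $h$ be the power of 2 with

$$(z'-z)/n\le h<2(z'-z)/n,$$

and let $z_-$ and $z_+$ be the least and the greatest points of $h\mathbb Z$ in $[z,z']$. Suppose that some $z_0\in h\mathbb Z$ satisfied

$$z_-+A_-(z)<z_0<z_+-A_+(z').$$

Then $z_-,z_0,z_+$ would form an active cell of mesh $h$ with $c_->A_-(z)$ and $c_+>A_+(z')$. This cell would have no open sign, contrary to 3.1(i). Hence

$$A_-(z)+A_+(z')\ge z_+-z_--h\ge z'-z-3h\ge(1-6/n)(z'-z),$$

which is (7).

By (7) and the definition of $p_t$ we have $|p_t|\le r_t$ and

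$$\sigma(z-p_t)\le\theta A_\sigma(z)\qquad\text{for }|z|\le r_t\text{ and both signs }\sigma.\tag{8}$$

Suppose that (M₁) calls for an adjustment, and put $z=y_t-\sigma\varepsilon$. Then $-r_t\le\sigma p_t<\sigma z\le r_t$ and $\delta_t=\sigma(z-p_t)$. By (8), $A_\sigma(z)\ge\delta_t/\theta>\tau_t$. So the maximum is attained at a cell. For this cell $\sigma$ is open, the pair $(u_t,y_t)$ is on side $\sigma$, and

$$\delta_t\le\theta c_\sigma.\tag{9}$$

Thus $D$ never decreases, and 3.1(ii) applies at all times.

Next we count cells. Let $r$ be a power of 2. A cell contained in $[-r,r]$ has mesh $2^{-j}r$ for some integer $j\ge0$. For given $j$ there are at most $2^{j+1}$ choices of $z_-$ and at most $n^2/2$ choices of $(c_-,c_+)$. Hence

$$\text{at most }n^22^j\text{ cells of mesh }2^{-j}r\text{ lie in }[-r,r].\tag{10}$$

The initial weights of the cells completed while $r_t=r$ therefore add up to at most

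$$\sum_{j\ge0}n^22^j\,\frac{4^{-j}r^2}{n^3r}=\frac{2r}{n}.$$

Summing over the powers of 2 up to $\bar r$, we get $\sum\rho^0\le8R/n$. By 3.1(ii), at all times

$$D\le\|a^*\|^2+\frac{32R\|a^*\|}{n}\le\Big(1+\frac1n\Big)\|a^*\|^2+\frac{256R^2}{n}.\tag{11}$$

Every time $t$ belongs to at least one of the following four classes.

(a) *$|y_t|-\varepsilon>r_t$.* Then $r_{t+1}\ge2r_t$ and $\delta_t\le r_{t+1}+r_t\le\frac32r_{t+1}$. For these $t$ the numbers $r_{t+1}$ are distinct powers of 2 not exceeding $\bar r$. These times contribute at most $\frac94\cdot\frac43\bar r^2\le12R^2$ to $\sum\delta_t^2$.

(b) *$\delta_t\le\theta\tau_t$.* These times contribute at most $\theta^2\bar r^2\pi^2/6\le9R^2$.

(c) *The adjusted cell is incomplete, or is complete with $s<1$.* Fix a cell of mesh $h=2^{-j}\bar r$. It is adjusted at most twice while incomplete. Its initial weight is at least $h^2/(n^3\bar r)$. An adjustment with $s<1$ multiplies the weight by $1+n^{-2}$, and it can occur only while $\rho<n^2q\le n^3h$. Since $(1+n^{-2})^{n^2}\ge2$ and $6\log_2n\le n-1$, the number of times of class (c) for this cell is at most

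$$3+n^2\log_2(n^62^j)\le n^3(j+1).$$

At each of them $\delta_t\le\theta nh$, by (9). By (10) the whole class contributes at most

$$\sum_{j\ge0}n^22^j\cdot n^3(j+1)\cdot\theta^2n^24^{-j}\bar r^2=4\theta^2n^7\bar r^2\le21n^7R^2 .$$

(d) *The adjusted cell is complete with $s=1$.* Since the sign is open, (9) shows that $D$ increases by at least $(1-4/n)c_\sigma^2\ge\theta^{-3}\delta_t^2$. As $D$ starts at $0$ and never decreases, (11) shows that these times contribute at most

$$\theta^3\Big(1+\frac1n\Big)\|a^*\|^2+8R^2 .$$

Finally,

$$\theta^3(1+1/n)\le\theta^4\le(1-24/n)^{-1}\le1+48/n\le1+\kappa,$$

and $21n^7+29\le22n^7$. Adding the four contributions gives the theorem. ∎

The factor $1+\kappa$ cannot be replaced by $1$, whatever the coefficient of $R^2$.

**4.2. Theorem.** *Let $k\ge1$ be an integer, $\dim H\ge4^k$ and $\varepsilon\ge0$. For every algorithm there are data fitting some $(g,a^*)$, with $g$ a nondecreasing link, $g(0)=0$, $\|a^*\|=2^k$ and $R\le2$, such that*

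$$\sum_t\delta_t^2\ge\|a^*\|^2+k/4 .$$

*Proof.* To *answer with* a number $\xi$ will mean to put $y_t=\xi+\varepsilon$ if $\xi\ge p_t$, and $y_t=\xi-\varepsilon$ otherwise. Then $\delta_t=|\xi-p_t|$ and $|y_t|-\varepsilon\le|\xi|$.

For $i=1,\ldots,2^k$ consider the nondecreasing link

$$g_i(s)=\max(-1,\min(1,s))+\max(0,\min(1,s-i)).$$

First show $4^k$ orthonormal vectors $u_t$. Answer each with a number $\xi_t=\pm1$ at distance at least $1$ from $p_t$. Put $a^*=\sum\xi_tu_t$. These data fit $(g_i,a^*)$ for every $i$, and they contribute at least $4^k=\|a^*\|^2$.

For each integer $j$ with $1\le j\le2^k$ there is a unit vector $u$ with $\langle u,a^*\rangle=j$. We have $g_i(j)=2$ for $i<j$ and $g_i(j)=1$ for $i\ge j$. So we can bisect the set of indices $i$ consistent with the answers $k$ times. Each time we answer with whichever of $1$ and $2$ is farther from $p_t$. Each of these steps contributes at least $1/4$, and one index remains. ∎

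**4.3. Comments.** 1. Under the hypotheses of 4.1, for every $\lambda>0$ only finitely many errors satisfy $|e_t|>\varepsilon+\lambda$. The algorithm $(L_3)$ of [15] does not have this property under (3). Take $H=\mathbb R$, $\varepsilon=0$, $a^*=1$, $g(s)=s_+$ and $u_t=(-1)^t$. Then $(L_3)$ gives $|e_t|=1$ for all $t$.

2. By (10), at most $2n^3(t+1)$ cells are active at time $t$. Testing a sign takes a bounded number of vector operations, and $A_\pm$ are step functions. So step $t$ of (M₁) takes a number of arithmetic and vector operations polynomial in $t$ and $1/\kappa$. This is more than $(L_3)$ needs.

3. If a bound $B\ge\|a^*\|$ is known, one can keep the constant $1$ for data satisfying (1). Follow the algorithm of [5], with predictions truncated to $[-B,B]$, until $\sum\delta_t^2$ exceeds $B^2$, and then start (M₁). Under (1) the truncation does not increase $\delta_t$, so the switch never occurs and (2) holds exactly. Under the hypotheses of 4.1 the first phase adds at most $B^2+(B+R)^2$ to the bound.

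4. Problem. What is the least possible order of $C_\kappa$ as $\kappa\to0$? We have not tried to make it small. Theorem 4.2 gives $4C_\kappa\ge k/4-\kappa4^k$ for all $k$, so the order is at least $\log(1/\kappa)$.

## 5. How to Learn Without Monotonicity

Now let $g$ be any link, and suppose that a number $B>0$ with $\|a^*\|\le B$ and $|g(0)|\le B$ is known. For $j\ge0$ put $\lambda_j=2^{-j}B$. We first describe an auxiliary learner for each $j\ge1$.

Write $m=2^j$ and $\lambda=\lambda_j$. Learner $j$ makes a forecast $q_j$ at each time. The time $t$ is *bad* for it if $|y_t-q_j|>\varepsilon+3\lambda$. It remembers only the pairs $(u^1,y^1),\ldots,(u^N,y^N)$ of its earlier bad times. Let $u^{N+1}$ be the present input.

A *guess* consists of integers $k_1,\ldots,k_{N+1}$ and a function $G:\{-m,\ldots,m\}\to\mathbb Z$ with $|G(0)|\le m$ and $|G(l+1)-G(l)|\le1$ for $-m\le l<m$. Its weight is $\prod_i\pi(k_i)$, where

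$$\pi(0)=3/4,\qquad\pi(k)=2^{-|k|}/8\quad(k\ne0).$$

Note that $\sum_k\pi(k)=1$.

A guess determines the vectors $b_i=\lambda(k_1u^1+\cdots+k_iu^i)$, with $b_0=0$. It also determines the numbers $F_i=\lambda G(l_i)$, where $l_i$ is the integer of $[-m,m]$ nearest to $\langle u^i,b_i\rangle/\lambda$ (the smaller one in case of a tie). The guess is *alive* if $|y^i-F_i|\le\varepsilon+3\lambda$ for all $i\le N$. The forecast $q_j$ is a weighted median of $F_{N+1}$ over the alive guesses, or $0$ if there are none.

**(M₂)** Put $P_0=0$. For $j\ge1$ let $P_j$ be the point of $[P_{j-1}-3\lambda_j,\,P_{j-1}+3\lambda_j]$ nearest to $q_j$. Predict $p_t=\lim_jP_j$.

**5.1. Theorem on (M₂).** *If the data fit $(g,a^*)$, where $g$ is any link, $\|a^*\|\le B$ and $|g(0)|\le B$, then*

$$\operatorname{card}\{t:\delta_t>\eta\}\le2880\,B^2/\eta^2\qquad\text{for all }\eta>0 .$$

*Hence $\sum_{t<T}\delta_t^2\le2880\,B^2(1+\log T)$ for all $T\ge1$.*

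*Proof.* Fix $j$, and let $W_N$ be the total weight of the alive guesses after $N$ bad times. It does not depend on the present input. There are $(2m+1)9^m\le27^m$ functions $G$, so $W_0\le27^m$. At a bad time the guesses on one side of the median, including those at the median, die. Thus $W_N\le2^{-N}27^m$.

Now take $G(l)=\lfloor g(l\lambda)/\lambda\rfloor$, which satisfies the conditions on $G$. For $i\le N$ let $k_i$ be $\langle u^i,a^*-b_{i-1}\rangle/\lambda$ rounded toward zero. Then

$$|\langle u^i,a^*-b_i\rangle|<\lambda,\qquad\|a^*-b_i\|^2\le\|a^*-b_{i-1}\|^2-\lambda^2k_i^2 .$$

Since $|\langle u^i,a^*\rangle|\le m\lambda$, the first inequality gives $|l_i\lambda-\langle u^i,a^*\rangle|\le3\lambda/2$. Hence $|F_i-g(\langle u^i,a^*\rangle)|\le5\lambda/2$, and the guess is alive for every choice of $k_{N+1}$.

The second inequality gives $\sum_{i\le N}k_i^2\le m^2$. As $\pi(k)\ge\frac34\,16^{-k^2}$, we obtain $W_N\ge(3/4)^N16^{-m^2}$. So $(3/2)^N\le432^{m^2}$, and $N\le15m^2$. Thus learner $j$ has at most $15\cdot4^j$ bad times.

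Suppose that $t$ is bad for none of the learners $1,\ldots,J$, and let $\ell(p)=(|y_t-p|-\varepsilon)_+$. We claim that $\ell(P_j)\le3\lambda_j$ for $0\le j\le J$. For $j=0$ this follows from $R\le2B$. If it holds for $j-1$, then $P_{j-1}$ is within $3\lambda_j$ of the interval $\{p:\ell(p)\le3\lambda_j\}$. This interval contains $q_j$, so it contains $P_j$, and the claim follows.

Since $|p_t-P_J|\le3\lambda_J$, we get $\delta_t\le6\lambda_J$. In particular $\delta_t\le6B$ always, and

$$\operatorname{card}\{t:\delta_t>6\lambda_J\}\le\sum_{j=1}^J15\cdot4^j\le20\cdot4^J .$$

For $\eta<6B$ take the least $J$ with $6\lambda_J\le\eta$. Then $2^J<12B/\eta$, which gives the first assertion. It follows that the $i$th largest of the numbers $\delta_t^2$ is at most $2880B^2/i$, which gives the second. ∎

The logarithm is necessary even for one link known in advance.

**5.2. Theorem.** *Let $k\ge1$ be an integer, $\dim H\ge2^k$, $T=2^k-1$, $\varepsilon\ge0$ and $g(s)=|s|$. For every algorithm there are data fitting $(g,a^*)$, with $\|a^*\|=1$, such that $\sum_{t<T}\delta_t^2\ge k/4$.*

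*Proof.* We maintain a list of orthogonal vectors $d_i$ such that the data shown so far fit $(g,\sum\pm d_i)$ for every choice of signs. We start with $2^k$ orthogonal vectors of squared norm $2^{-k}$.

Take two vectors $d,d'$ of the list with the same squared norm $\nu$, and show $u_t=(d+d')/\sqrt{2\nu}$. The number $|\langle u_t,\sum\pm d_i\rangle|$ is $\sqrt{2\nu}$ if $d$ and $d'$ carry equal signs, and $0$ otherwise. Answer, as in 4.2, with whichever of these two values is farther from $p_t$. Replace the pair $d,d'$ by $d+d'$ in the first case and by $d-d'$ in the second. The list keeps its property, and $\delta_t^2\ge\nu/2$.

A list of $1/\nu$ vectors of squared norm $\nu$ is thus turned, in $1/(2\nu)$ steps, into a list of vectors of squared norm $2\nu$. These steps contribute at least $1/4$. After $k$ such passes, which take $T$ steps, a single unit vector $a^*$ remains. ∎

**5.3. Comments.** 1. The auxiliary learners apply weighted majority [14] to experts which guess the corrections of a linear algorithm. This device comes from [3, 16]. The combination of scales is similar to that in [7]. We make no claim of computational efficiency for (M₂).

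2. The order $B^2/\eta^2$ in 5.1 is optimal in infinite dimension already for linear data, by a rescaling of the first part of the proof of 4.2. So monotone and arbitrary links allow the same number of errors of each size, up to constants. They differ in whether all these sizes can be forced in one sequence.

3. Since $|s|=s_++(-s)_+$, Theorem 4.1 does not extend to sums $g_1(\langle u,a_1\rangle)+g_2(\langle u,a_2\rangle)$ with two nondecreasing links.

## 6. Applications

Theorem 4.1 covers classification with an unknown threshold. Suppose that $y_t=\pm1$ and $y_t(\langle u_t,a\rangle-\beta)\ge\gamma>0$ for some unit vector $a$ and some real $\beta$. Take $\varepsilon=0$, $a^*=a/\gamma$ and $g(s)=\max(-1,\min(1,s-\beta/\gamma))$. Then $R=1$, and $y_tp_t\le0$ occurs at most $(1+\kappa)\gamma^{-2}+C_\kappa$ times. For $\beta=0$ the perceptron bound, Theorem 6.1 of [15], is $\gamma^{-2}$. Thus one algorithm serves both for nearly linear functions and for two-valued functions with a margin.

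One may also allow disturbances inside the link. Suppose that $g$ is a nondecreasing link and

$$|y_t-g(\langle u_t,a^*\rangle+\xi_t)|\le\varepsilon,\qquad\sum\xi_t^2<\infty .$$

Following [9], run (M₁) in $H\oplus\ell^2$ on the inputs $(u_t,\iota_t)/\sqrt2$, where $\iota_0,\iota_1,\ldots$ is the standard basis of $\ell^2$. These data fit $g$ and the vector $\sqrt2\,(a^*,\xi)$. Hence

$$\sum\delta_t^2\le2(1+\kappa)\Big(\|a^*\|^2+\sum\xi_t^2\Big)+C_\kappa R^2 .$$
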